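# ONE RETRY OR MANY: A SHORT PROOF OF PATH-STRATIFICATION PROTECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model can generate a batch by decoding one random number from each of several equal pieces of the unit interval. A recent theorem shows that this sampler is at least as good as independent sampling in two respects: the chance that a fixed part of the batch contains a correct answer, and the expected value of any reward with diminishing returns in the number of correct answers. Its proof cites Maclaurin's inequality for the first claim and takes a limit of pairwise averages for the second. We obtain both claims from one comparison. Retrying one designated trial and retrying every failed trial can add the same average number of successes. The first option never adds more than one, so it loses nothing to diminishing returns. An induction turns this observation into the reward guarantee, and the subset guarantee is a special case. The proof uses no limit and no auxiliary inequality. It also identifies every case of equality.

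## 1 INTRODUCTION

Extra successes are worth less when they arrive together. Suppose two answers have both failed. Retrying one with success probability $1/2$ adds half a success on average, and so does retrying both with probability $1/4$ each. The first option rescues the batch with probability $1/2$. The second does so with probability $7/16$, because it sometimes produces two successes where one would do.

We show that this effect explains the path-stratification theorem of Anonymous (2026, Theorem 1). That theorem compares stratified decoding with independent and identically distributed (IID) sampling. After an application of the induction hypothesis, the two samplers become two ways of retrying a common batch, and we only need to check that they add the same mean number of successes. Section 2 states the theorem at full strength, and Section 3 compares the argument with earlier ones. Appendix A contains the complete proof.

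**Related work.** Arithmetic sampling is due to Vilnis et al. (2023), and Li et al. (2026) study its stratified form. The reward comparison is the Bernoulli-sum inequality of Hoeffding (1956, Theorem 3), which also follows from majorization (Karlin & Novikoff, 1963; Gleser, 1975) or from a Markov chain converging to the binomial law (Daly, 2026, Lemma 6). The closest argument we know is that of Goldstein et al. (2011, Theorem 4.4 and Lemma 4.5), who merge strata one at a time. Our induction step is an instance of their merging step, proved differently. Averaging all variables but one is familiar from proofs of the arithmetic–geometric mean and Maclaurin inequalities through Bernoulli's inequality (Maligranda, 2012; Ben-Ari & Conrad, 2014). Generating a trial in two rounds is standard in random graph theory (Janson et al., 2000). It is also standard that a variable on two adjacent integers is the least spread integer variable with its mean. Our subset reduction uses the pass@$m$ estimator of Chen et al. (2021). The contribution is the retry comparison that joins these ideas.

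Table 1: Proofs of the success-count comparison. The last column lists what each step needs besides concavity of the reward.

| Argument | Route to IID | Work in each step |
|---|---|---|
| Anonymous (2026) | Limit of averages | Two-trial expansion and a product inequality |
| Finite pairwise smoothing | Induction | Two-trial expansion and a product inequality |
| Goldstein et al. (2011) | Induction | Convexity of an auxiliary function, then Jensen's inequality |
| Daly (2026) | Limit of a Markov chain | Preservation of a size-bias ordering |
| Retry comparison | Induction | Equality of two conditional means |

## 2 Path strata and their guarantees

The guarantees depend on the decoder only through the success probabilities of the strata. We first define these probabilities, then state the theorem and its equality cases.

### 2.1 Strata are independent trials

A batch has $K$ generations, called *lanes*, which share a decoder $D$ and a correctness rule. The decoder maps a uniform point of $[0,1)$ to an answer with the model's law $P$. The points that yield correct answers form a measurable set $A$ of length $s$.

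*Independent path strata* draw independent points $U_j$, uniform on $[(j-1)/K,\,j/K)$ for $j=1,\dots,K$. An independent uniform permutation $\pi$ then gives lane $r$ the answer $D(U_{\pi(r)})$. Write

$$\xi_j=\mathbf 1\{U_j\in A\},\qquad q_j=\mathbb E\,\xi_j,\qquad N=\xi_1+\dots+\xi_K .$$

The trials $\xi_j$ are independent, the $q_j$ have mean $s$, and $N$ counts the correct answers. Under IID sampling, that count is $B\sim\mathrm{Binomial}(K,s)$.

### 2.2 One comparison protects rewards and subsets

A reward $\phi:\{0,\dots,K\}\to\mathbb R$ is *concave* if its increments $\phi(n+1)-\phi(n)$ are nonincreasing, and *convex* if $-\phi$ is concave. The increments may have either sign. For a fixed set of $m$ lanes, pass@$m$ is the event that at least one is correct. Let $e_m(b_1,\dots,b_K)=\sum_{|J|=m}\prod_{j\in J}b_j$.

**Theorem 1** (Path-stratification protection; Anonymous, 2026)**.** *Under independent path strata, each lane's answer has law $P$, and the following hold.*

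(i) Subsets. *Every fixed set of $m$ lanes, with $1\le m\le K$, satisfies*

$$\mathbb P(\text{pass@}m)=1-\frac{e_m(1-q_1,\dots,1-q_K)}{\binom Km}\ \ge\ 1-(1-s)^m. \tag{1}$$

(ii) Rewards. *Every concave $\phi$ satisfies $\mathbb E\phi(N)\ge\mathbb E\phi(B)$. Every convex $\phi$ satisfies the opposite inequality.*

For (ii), induction lets us replace all probabilities except the largest by their mean $a$. Both samplers can then start from $K$ trials of probability $a$. Stratification spends the remaining probability on retrying one trial, while IID spreads it over all trials. The retries exist only in the proof; the sampler never inspects correctness.

Part (i) follows because the number of $m$-subsets with no correct answer is a convex function of $N$. Appendix A.1 gives the details. The retry comparison also shows when the gain is strict (Appendix A.2).

**Corollary 1** (Equality cases)**.** *Equality holds in (ii) exactly when $\phi$ is affine or all $q_j$ are equal. The inequality in (1) is an equality exactly when $m=1$ or all $q_j$ are equal.*

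## 3 What does the retry comparison remove?

The retry comparison removes the algebraic step of the smoothing proofs. The shortest earlier proof of (ii) that we know is the finite form of pairwise smoothing, a classical device for inequalities between means (Hardy et al., 1952, Chapter II). It chooses $q_i\ge s\ge q_j$, replaces them by $s$ and $q_i+q_j-s$, and inducts. To justify the replacement, it expands the reward in forward differences,

$$\mathbb E\phi(z+\xi_i+\xi_j)=\phi(z)+(q_i+q_j)\,\Delta\phi(z)+q_iq_j\,\Delta^2\phi(z),$$

and then proves that the product $q_iq_j$ does not decrease. The merging argument avoids this expansion, but needs a separate convexity lemma followed by Jensen's inequality.

Our step needs none of these. Its only computation is that two conditional means agree, which reduces to

$$\frac{K-Z}{K}\cdot t=(K-Z)\cdot\frac tK .$$

Its only inequality is the hypothesis on $\phi$: later successes are worth no more than the next one. Maclaurin's inequality is also unnecessary, since the case needed for (1) follows from (ii). That last reduction could be attached to any proof in Table 1.

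## 4 Limitations

The inequalities are known, and only the proof is offered as new. Finite smoothing is itself short, so the saving over it lies in the ingredients required more than in length. Our argument keeps one induction. It compares strata with IID and does not give the more general majorization comparison between two unequal probability vectors. Like the original theorem, it assumes exact arithmetic and a decoder and correctness rule shared by all lanes.

## 5 Conclusion

One retry and many weaker retries can add the same expected number of successes, but only the latter suffer diminishing returns. This fact and an induction prove that path strata protect concave rewards. Counting failed subsets then gives the pass@$m$ guarantee.

## A Proofs

The proofs use none of the cited results. We establish the reward comparison, deduce the subset guarantee, and then read off the equality cases.

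### A.1 One retry versus many

*Proof of Theorem 1.* The point $U_{\pi(r)}$ is uniform within a uniformly chosen stratum. It is therefore uniform on $[0,1)$, and lane $r$ has law $P$.

*Rewards.* We prove (ii) for arbitrary independent Bernoulli trials by induction on $K$. Replacing $\phi$ by $-\phi$ if necessary, assume $\phi$ is concave. For $K=1$, the counts $N$ and $B$ have the same law. For $K\ge2$, relabel so that $q_K$ is largest, and let $a$ be the mean of $q_1,\dots,q_{K-1}$. Choose $t\in[0,1]$ with

$$q_K=a+(1-a)t,\qquad\text{so that}\qquad s=a+(1-a)\,t/K. \tag{2}$$

Run $K$ independent trials of probability $a$, and let $Z$ count their successes. Using fresh independent randomness, continue in either of two ways:

- **One retry.** If trial $K$ failed, retry it with success probability $t$. This adds $X\in\{0,1\}$ successes.
- **Many retries.** Retry every failed trial with success probability $t/K$. This adds $Y$ successes.

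By (2), the final outcomes are independent trials with probabilities $(a,\dots,a,q_K)$ in the first case and $(s,\dots,s)$ in the second. By symmetry, the conditional probability that trial $K$ initially failed, given $Z$, is $(K-Z)/K$. Hence

$$\mathbb E[X\mid Z]=(K-Z)\,t/K=\mathbb E[Y\mid Z]. \tag{3}$$

Let $w=\phi(Z+1)-\phi(Z)$ be the value of the next success, with $w=0$ if $Z=K$. Then

$$\mathbb E\phi(N)\ \ge\ \mathbb E\phi(Z+X)=\mathbb E[\phi(Z)+wX]=\mathbb E[\phi(Z)+wY]\ \ge\ \mathbb E\phi(Z+Y)=\mathbb E\phi(B). \tag{4}$$

For the first inequality, condition on the final outcome $x\in\{0,1\}$ of trial $K$, and apply the induction hypothesis to the other $K-1$ trials with the concave reward $n\mapsto\phi(n+x)$. The next two equalities use $X\in\{0,1\}$ and (3), respectively. The second inequality holds pointwise, because each of the $Y$ added successes contributes at most $w$. This proves (ii).

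*Subsets.* Let $h(n)=\binom{K-n}{m}$. Pascal's rule gives $h(n+1)-h(n)=-\binom{K-n-1}{m-1}$, which is nondecreasing in $n$, so $h$ is convex. Since $h(N)=\sum_{|J|=m}\prod_{j\in J}(1-\xi_j)$ counts the $m$-subsets of failed trials, and likewise for $h(B)$, independence and (ii) give

$$e_m(1-q_1,\dots,1-q_K)=\mathbb E\,h(N)\ \le\ \mathbb E\,h(B)=\binom Km(1-s)^m .$$

The $m$ fixed lanes receive a uniform $m$-subset of the strata, independently of the outcomes. They therefore all fail with probability $\mathbb E\,h(N)/\binom Km$, which proves (1). □

### A.2 Equality cases

*Proof of Corollary 1.* If all $q_j$ are equal, then $N$ and $B$ have the same law. If $\phi$ is affine, equality follows from $\mathbb EN=\mathbb EB$.

Otherwise, take $\phi$ concave and not affine. Unequal probabilities give $a<q_K$, so $a<1$ and $t>0$. The event $\{Z=0,\ Y=K\}$ then has positive probability. On this event, $\phi(K)<\phi(0)+Kw$, because the increments of $\phi$ are nonincreasing and not all equal. The second inequality in (4) is therefore strict.

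Finally, $h$ is affine for $m=1$. For $m\ge2$ it is not, since $h(K-1)=h(K)=0<h(0)$. □
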